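# The Sample Complexity of Causal Discovery from Invariant Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Under hidden confounding and unknown interventions, a causal regression has one testable property: its residual has the same distribution in every environment. Wasserstein variance minimization tests this property, but the number of observations such a test needs has not been known. We determine it, up to a constant in the exponent, for linear causal models whose noise distributions are randomly perturbed. With two environments and $p$ predictors, a direct cause with coefficient $b\ge p^{-1/2}$ requires $\exp(\Theta(\log p+b^{-2}))$ observations. For fixed $b$, $p^{1+o(1)}$ observations suffice, even with hidden confounders, feedback, no sparsity, and arbitrary changes in the coefficients of the predictors' equations. For $b=p^{-1/2}$, every valid test needs $2^{\Omega(p)}$ observations, whatever its running time. With $E$ environments and symmetric perturbations, the exponent for weak causes is $b^{-2}(\log E)/E$. We also show that a constant number of random rescalings of any non-Gaussian sub-Gaussian noise reveals each cause of fixed strength from polynomially many observations.

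## 1 INTRODUCTION

Data from several experimental environments can reveal the direct causes of a target variable, because the mechanism that generates the target is unaffected by interventions elsewhere. Invariant causal prediction (ICP; Peters et al., 2016) turns this principle into a method with a guarantee against false discoveries. It runs $2^p$ tests, and its basic form assumes that no hidden variable affects both the target and its causes.

Without that assumption, only the distribution of the residual remains invariant. Peters et al. (2016, Section 5) suggested testing this weaker property. Martinet et al. (2022) made the suggestion practical with Wasserstein variance minimization (WVM), which runs one test per predictor. The same property is known in econometrics as independence between the error and a discrete instrument. It imposes infinitely many equations, so two environments might do the work of $p$ classical instruments.

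It has been unclear how much of this survives in finite samples. Dunker et al. (2014) and Loh (2019) study identification from a binary instrument. Poirier (2017), Martinet et al. (2022) and Saengkyongam et al. (2022) prove asymptotic guarantees for a fixed model. Kivva et al. (2025) identify the effect of one treatment from two environments that differ in one component.

Guarantees with many predictors have relied on other restrictions. Fan et al. (2024) require the noise to be uncorrelated with the causes. Rothenhäusler et al. (2019) and Wang et al. (2024) allow confounding but require additive interventions. The lower bound of Gu et al. (2025) concerns computation. We know of no earlier result that says how the sample size needed by residual invariance depends on the dimension, the number of environments and the strength of a cause.

We answer this question with matching bounds. The outcome is that $n$ observations can exploit on the order of $\log n$ cumulants of the residual, while a cause with coefficient $b$ can be hidden from on the order of $b^{-2}$ of them. With a fixed number of environments, polynomially many observations therefore suffice exactly when $|b|\gtrsim 1/\sqrt{\log p}$. For the weakest causes, the factor $2^{\Theta(p)}$ that WVM removes from the number of tests appears in the sample size.

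Our main upper bound is a smoothed analysis in the sense of Spielman and Teng (2004). The result on rescalings is a quantitative relative of the theorem of Marcinkiewicz (1939) on identically distributed linear forms, whose role in unlinked regression is discussed by Balabdaoui et al. (2025). The lower bound matches moments, as in Lepski et al. (1999). To do so for arbitrary noise distributions, we prove a nonlinear analogue of the theorem of Wendel (1962). Related results on random Tverberg partitions are due to Soberón (2018) and De Loera and Hogan (2019), and random labellings are applied to continuous maps in arXiv:2612.30206.

Section 2 describes the setting, Section 3 defines a test, Section 4 states the bounds, and Section 5 discusses their limits. Proofs are in the appendices.

## 2 BACKGROUND

In each environment $e\in[E]$, with $E\ge2$, we observe $n$ i.i.d. copies of $(X^e,Y^e)\in\mathbb R^p\times\mathbb R$. Samples from different environments are independent. We use the general model of Martinet et al. (2022, Appendix B) with a linear causal function:

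$$X=\phi(I,H,Y,U),\qquad Y=\beta^*\!\cdot X+g(H). \tag{1}$$

The environment label $I$, the noise $U$ and the hidden vector $H$ are independent, and $H$ includes the noise of $Y$. The maps $\phi$ and $g$ are arbitrary. The set of direct causes is $S^*=\{k:\beta^*_k\ne0\}$.

**Residual Invariance.** Let $\nu_e(\beta)$ be the law of $Y^e-\beta\cdot X^e$. Put $\mathcal B=\{\beta:\|\beta\|_2\le2\}$ and $\mathcal B_{-k}=\{\beta\in\mathcal B:\beta_k=0\}$. WVM estimates

$$\Gamma_k=\min_{\beta\in\mathcal B_{-k}}\ \inf_\nu\ \frac1E\sum_{e}W_2^2(\nu_e(\beta),\nu)$$

in order to test the hypothesis

$$\tilde H_{0,k}:\qquad \nu_1(\beta)=\dots=\nu_E(\beta)\ \text{ for some }\beta\in\mathcal B_{-k}.$$

**Definition 1 (Valid test).** A test for predictor $k$ is *valid at level $\alpha$* if it rejects with probability at most $\alpha$ under every family of distributions that satisfies $\tilde H_{0,k}$.

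Every such family is generated by a model (1) in which $k$ is not a cause. Indeed, take $H$ to be the invariant residual, and let $\phi$ sample $X$ given $(I,H)$. Thus any method that controls false discoveries in model (1) gives a valid test.

**The Alternatives.** We require validity in the whole of model (1), and we study power in linear models.

**Assumption 1 (Linear alternatives).** The data satisfy

$$X^e=A^eU^e+L^eH,\qquad Y^e=\beta^*\!\cdot X^e+\gamma\cdot H,$$

where $U^e_1,\dots,U^e_p,H$ are independent and the law of $H$ does not depend on $e$. For a constant $\Lambda\ge1$:

1. $\|\beta^*\|_2\le1$, and $\|\gamma\|_2$, $\|A^e\|$, $\|(A^e)^{-1}\|$, $\|L^e\|$ are at most $\Lambda$. Each column of $(A^e)^{-1}$ has $\ell_1$ norm at most $\Lambda$.
2. $\mathbb E\exp(u\cdot H)\le\exp(\Lambda^2\|u\|_2^2/2)$ for all $u$. Each $U_j^e$ has a density bounded by $\Lambda$ and satisfies $\mathbb E\exp(|U^e_j|/\Lambda)\le2$.

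This is the reduced form of the structural equations $X^e=B^eX^e+c^eY^e+D^eH+U^e$, for which $(A^e)^{-1}=I_p-B^e-c^e\beta^{*\top}$. Cycles and descendants of $Y$ are allowed. The $\ell_1$ condition bounds the total weight of the edges that leave a variable. We say that the *loadings are shared* if $A^e$ and $L^e$ do not depend on $e$.

**Additional Notation.** The law of $U_j^e$ is $F_j^e$. We write $w_m(F)$ for the $m$th cumulant of $F$ divided by $m!$. The Kolmogorov and total variation distances are $d_K$ and $d_{TV}$, and $\|\cdot\|$ is the operator norm. Constants $c,C>0$ may change from line to line and depend only on $\Lambda$ unless we say otherwise.

## 3 A DISTRIBUTION-FREE TEST

For the upper bounds we replace the Wasserstein variance by

$$\Delta(\beta)=\max_{e,e'}d_K\big(\nu_e(\beta),\nu_{e'}(\beta)\big).$$

It vanishes at the same $\beta$ and can be calibrated without assumptions. Let $\hat\Delta$ be its empirical version, and report

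$$\hat S=\Big\{k:\ \inf_{\beta\in\mathcal B_{-k}}\hat\Delta(\beta)>\sqrt{2\log(2E/\alpha)/n}\Big\}.$$

**Lemma 1 (Validity and power).** *The test that rejects when $k\in\hat S$ is valid at level $\alpha$. In every model (1) with $\beta^*\in\mathcal B$, we have $\mathbb P(\hat S\subseteq S^*)\ge1-\alpha$. If*

$$n\ge C\eta^{-2}\big(p+\log(E/\alpha\delta)\big),$$

*then with probability at least $1-\delta$ the set $\hat S$ contains every $k$ with $\inf_{\mathcal B_{-k}}\Delta\ge\eta$.*

The proof is standard (Appendix A). The difficulty is to determine the gap $\eta$.

## 4 THEORETICAL ANALYSIS

No gap exists in the worst case, since the environments may be identical. We therefore let the noise laws be slightly random.

**Assumption 2 (Smoothed noise).** The laws $F_j^e$ are drawn independently. For some $\tau\in(0,1]$ and all $m\ge3$, the conditional law of $w_m(F_j^e)$ given $w_1(F^e_j),\dots,w_{m-1}(F^e_j)$ has a density bounded by $\Lambda^m/\tau$.

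**Example 1 (Rare shocks).** Start from any noise laws. Add to each noise an independent compound Poisson variable with jump intensity

$$\tau\,\mathrm e^{-x}\Big(1+\sum_{i\ge1}2^{-i}\xi_i\,\mathrm e^{-x}\mathsf L_i(2x)\Big),\qquad x>0.$$

Here $\mathsf L_i$ is the Laguerre polynomial, and the $\xi_i$ are uniform on $[-1,1]$, drawn independently for each $(j,e)$. Since $|\mathrm e^{-x}\mathsf L_i(2x)|\le1$, the intensity is nonnegative, and a noise value is altered with probability at most $2\tau$. The shock adds

$$\tau\Big(1+2^{-m-1}\sum_{i=1}^m(-2)^{-i}\binom mi\xi_i\Big)$$

to $w_m$. Given the earlier cumulants, $w_m$ is thus uniform on an interval of length $\tau4^{-m}$. So Assumption 2 holds with $\Lambda\ge4$.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1 and 2 hold, together with one of the following:*

- *(a) $E=2$ and $H$ has independent coordinates. The loadings are arbitrary. Put $d=p+\dim H$.*
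- *(b) The loadings are shared and $E$ is arbitrary. Put $d=p$.*

*For $s\ge1$ and $\delta\in(0,1/2)$, let*

$$K_0=\frac sE+\sqrt{\frac{s\log(2d)}{E}}+\log\frac{s}{\tau\delta}.$$

*With probability at least $1-\delta$ over the noise laws, every $\beta\in\mathcal B$ with $\|\beta-\beta^*\|_\infty\ge s^{-1/2}$ satisfies*

$$\Delta(\beta)\ge(2+s/K_0)^{-CK_0}.$$

The proof is in Appendix B. Take $E=2$ and $d=p^{O(1)}$, and fix $\alpha,\delta,\tau$. By Lemma 1, every cause with $|\beta_k^*|\ge b$ is then found from

$$n=Cp\,\exp\Big(Cb^{-2}+Cb^{-1}\sqrt{\log p}\Big)$$

observations. This is $p^{1+o(1)}$ whenever $b\sqrt{\log p}\to\infty$. The exceptional event does not depend on the loadings or on $\beta^*$, so an adversary may choose them after seeing the noise laws.

**Rescaled Noise.** Assumption 2 perturbs every cumulant. A more common intervention only rescales the noise. For non-Gaussian noise this is enough, at the cost of a worse exponent.

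**Theorem 2 (Constantly many rescalings).** *Suppose Assumption 1 holds with shared loadings and $U_j^e\overset d=\sigma_j^eV_j$. Assume that $\mathbb E\exp(tV_j)\le\exp(\Lambda^2t^2/2)$ for real $t$, and that $z\mapsto\mathbb E\exp(zV_j)$ has a complex zero of modulus at most $\Lambda$. Let the scales $\sigma_j^e\in[1,2]$ be drawn independently, with densities bounded by $\Lambda$.*

*There is $E_0=E_0(\Lambda)$ such that the following holds for $E\ge E_0$, $s\ge1$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$ over the scales, every $\beta\in\mathcal B$ with $\|\beta-\beta^*\|_\infty\ge s^{-1/2}$ satisfies $\Delta(\beta)\ge(\delta/p)^{Cs^C}$.*

See Appendix C. By Hadamard's factorization theorem, a sub-Gaussian law whose moment generating function has no zero is Gaussian. The assumption on zeros is therefore a uniform form of non-Gaussianity. The number $E_0$ depends neither on $p$ nor on the strength of the causes.

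**Lower Bounds.** Suppose the loadings are shared and one environment increases every noise variance. Then variances alone identify $\beta^*$, as in Wang et al. (2024). A lower bound must exclude interventions that all point the same way, and the next assumption does so by symmetry.

**Assumption 3 (No preferred direction).** The loadings are shared, and one of the following holds:

- (a) The laws $F_j^e$ are i.i.d. over $(j,e)$.
- (b) The tuples $(F_j^1,\dots,F_j^E)$ are i.i.d. over $j$, and the array $(w_m(F_j^e)-w_m(F_j^1))_{e,m}$ has the same law as its negative.

In case (a), the distribution from which the laws are drawn is arbitrary, subject to Assumption 1. It may shift means, change variances or change shapes. Case (b) includes experiments in which a fair coin decides, in each environment, whether a variable receives its intervention. Example 1 with a common starting law satisfies both cases.

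**Theorem 3 (Lower bound).** *Suppose Assumptions 1 and 3 hold. Let $k\in S^*$, $s=\min(p,|\beta_k^*|^{-2})$ and $\delta\in(0,1/2)$. There are constants $c,C$, depending on $\Lambda$ and $\delta$, and in case (a) also on $E$, with the following property. If $s\ge CE$, then with probability at least $1-\delta$ over the noise laws, some $\beta\in\mathcal B_{-k}$ satisfies*

$$\max_e d_{TV}\big(\nu_e(\beta),\nu_1(\beta)\big)\le\kappa:=Cs\exp\Big(-c\,\frac{s\log E}{E}\Big).$$

*On this event, every test that is valid at level $\alpha$ has power at most $\alpha+nE\kappa$, and $\Gamma_k\le Cs\sqrt\kappa$. If all the laws $F_j^e$ are Gaussian, then $\kappa$ may be replaced by $0$.*

See Appendix D. Enlarging $\mathcal B$ only enlarges the null hypothesis, so the theorem also covers the unrestricted linear class used by Martinet et al. (2022). Its last sentence shows that non-Gaussianity is necessary in Theorem 2.

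A polynomial dependence on $p$ is needed even for strong causes.

**Proposition 1 (Dimension).** *Under Assumptions 1 and 3, a test that is valid at level $\alpha$ has power at most $\alpha+Cn^2p^{-1/3}$, on average over the noise laws. Here $C$ depends on $\Lambda$ and $E$.*

**The Sample Complexity.** Let $n^*$ be the least $n$ for which some test for predictor $k$ is valid at level $0.1$ and has average power at least $0.9$.

**Corollary 1 (Matching bounds).** *Suppose Assumptions 1 and 2 hold, $p\ge C$, and $b=|\beta^*_k|\ge p^{-1/2}$.*

1. *Under Assumption 3, with constants depending on $\Lambda$, $\tau$ and $E$,*
$$\log n^*\asymp\log p+b^{-2}.$$
2. *Under Assumption 3(b), if $b^{-2}\ge CE\log p$, then with constants depending only on $\Lambda$ and $\tau$,*
$$\log n^*\asymp\frac{\log E}{E\,b^2}.$$
*With probability at least $0.9$, $\log(1/\Gamma_k)$ has the same order.*

Proposition 1 and Corollary 1 are proved in Appendix E.

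## 5 DISCUSSION

Using the whole residual distribution has a real but limited benefit. Two environments are enough to find strong causes among many confounded predictors, with nearly linear sample size. Weak causes remain identifiable, but when the interventions have no preferred direction, no valid test can find them without exponentially many observations or many more environments.

The lower bound is the cost of validity in all of model (1). A method that assumes shared loadings, such as the Causal Dantzig of Rothenhäusler et al. (2019), can avoid this cost on the same instances. It loses its guarantee when the mechanisms of the predictors change.

Several questions remain open. Our bounds concern observations, and we do not claim that $\hat S$ can be computed efficiently. The upper bounds assume linear mechanisms for the predictors. Finally, we do not know the right exponent in Theorem 2, or the dependence on $E$ under Assumption 3(a) alone.

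## A PROOF OF LEMMA 1

Suppose $\beta$ has invariant residuals. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\alpha$ all $E$ empirical distribution functions at $\beta$ are within $\sqrt{\log(2E/\alpha)/(2n)}$ of the common one. On this event, no $k$ with $\beta_k=0$ is reported. This proves the first two claims.

Half-spaces of $\mathbb R^{p+1}$ have VC dimension $p+2$. Hence, with probability at least $1-\delta$,

$$\sup_\beta|\hat\Delta(\beta)-\Delta(\beta)|\le C\sqrt{(p+\log(E/\delta))/n}.$$

This proves the last claim. ∎

## B PROOF OF THEOREM 1

A union bound over all $\beta$ would cost a factor exponential in $p$. We avoid it by looking at cumulants of high order, which depend almost entirely on the few large coefficients of the residual.

### B.1 First Steps

Put $\omega=4\Lambda$. Each variable $W$ among the $U_j^e$ and the $H_j$ satisfies $\mathbb E\exp(|W|/2\Lambda)\le2$. By convexity, $|\mathbb E\,\mathrm e^{zW}-1|\le1/2$ for complex $|z|\le1/\omega$. On this disc the moment generating function has no zero, and its logarithm is bounded by $1$. Cauchy's estimate gives

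$$|w_m|\le\omega^m,\qquad \Big|\sum_{m\ge2}w_mz^m\Big|\le2\omega^2|z|^2\quad\text{for }|z|\le\frac1{2\omega}. \tag{2}$$

Let $\beta\in\mathcal B$ satisfy $\|\beta-\beta^*\|_\infty\ge s^{-1/2}$. Its residual is $a^e\cdot U^e+h^e\cdot H$, where

$$a^e=A^{e\top}(\beta^*-\beta),\qquad h^e=\gamma+L^{e\top}(\beta^*-\beta).$$

We have $\|a^e\|_2\le3\Lambda$ and $\|h^e\|_2\le4\Lambda$. The $\ell_1$ condition gives $\|a^e\|_\infty\ge1/(\Lambda\sqrt s)$. Divide all residuals by $\max_e\|a^e\|_\infty$, which leaves $\Delta$ unchanged. Then

$$\max_e\|a^e\|_\infty=1,\qquad\|a^e\|_2^2+\|h^e\|_2^2\le S:=25\Lambda^4s. \tag{3}$$

In both cases of the theorem, we can choose a reference environment, relabelled $0$, so that the other $E-1$ environments have a common vector $a^e=a$ with $\|a\|_\infty=1$. In case (b) we always choose the first environment. In case (a) there are two possible choices.

Put $\rho=1/(\mathrm e^3\Lambda\omega)$. Call a coefficient *heavy* if its absolute value exceeds $\rho$. Each environment has at most $N=S/\rho^2$ heavy coefficients. Let

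$$K=\lceil C_3K_0\rceil,\qquad r=\frac{\min(1,\sqrt{K/S})}{8\omega},\qquad\eta=r^{C_2K}.$$

The constants $C_1$ (below), $C_2$ and $C_3$ are chosen large, in that order. In particular $K\ge3$ and $10N/\tau\le\mathrm e^K$, and in case (a) also $K\ge S$. Since $\eta\ge(2+s/K_0)^{-CK_0}$, it suffices to bound the probability that some $\beta$ as above has $\Delta(\beta)\le\eta$. Suppose that this happens.

### B.2 Removing the Confounders

Subtract the mean of the reference residual from all residuals. Their variances are at most $CS$, and $\eta\le1/4$. By Chebyshev's inequality, all their means are now at most $C\sqrt S$ in absolute value.

Write the moment generating function of the residual in environment $e$ as $G_e\exp(\Psi_e)$. In case (b), $G_e$ is that of $h^e\cdot H$, and it does not depend on $e$. In case (a), $G_e$ is that of the heavy terms of $h^e\cdot H$. The function $\Psi_e$ is the cumulant generating function of all remaining terms, whose coefficients are at most $1$ in absolute value.

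By (2) and (3), $|G_e|\le\mathrm e^{CK}$ and $|\Psi_e|\le CK$ on $|z|\le4r$. Put $\Phi_e=\Psi_e-\Psi_0$. Lemma 2 gives

$$|G_e\exp(\Phi_e)-G_0|\le\sqrt\eta\,\mathrm e^{C_1K},\qquad|\Phi_e|\le C_1K\qquad\text{on }|z|\le r. \tag{4}$$

We now construct a short deterministic list of functions, one of which is close to $\Phi_e$. In case (b), the list consists of $\Phi^\circ=0$, and we put $\tilde G_e=G_e$.

In case (a), round the heavy entries of $h^e$ and $h^0$ toward zero to multiples of $\eta$. Let $\tilde G_e$ and $\tilde G_0$ be the resulting functions. By Cauchy–Schwarz, the derivative of $\mathbb E\exp(z\,h\cdot H)$ in any entry of $h$ is at most $\mathrm e^{CK}$ when $\|h\|_2^2\le S$ and $|z|\le r$. The rounding error is therefore at most $N\eta\,\mathrm e^{CK}$. For a suitable $C_1$, (4) also holds with $\tilde G_e$ and $\tilde G_0$.

For every possible rounded pair, fix one analytic function $\Phi^\circ$ with $\Phi^\circ(0)=0$ that satisfies these two rounded inequalities, if such a function exists. This list depends only on the law of $H$. In case (a) we have $\log(1/\eta)\le CK$, so its size is at most

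$$\big(d(2\sqrt S/\eta+1)\big)^{2N}\le\exp\big(Cs(\log 2d+K)\big).$$

In both cases, one member of the list satisfies, for all $e\neq0$,

$$\big|\tilde G_e\exp(\Phi^\circ)\,\big(\exp(\Phi_e-\Phi^\circ)-1\big)\big|\le2\sqrt\eta\,\mathrm e^{C_1K}\qquad\text{on }|z|\le r.$$

By Lemma 3(i), $|\exp(\Phi_e-\Phi^\circ)-1|\le\sqrt\eta\,\mathrm e^{CK}\le1/2$ on $|z|\le r/2$. Since $\Phi_e-\Phi^\circ$ vanishes at $0$, it is at most $2\sqrt\eta\,\mathrm e^{CK}$ on this disc. Write $[\cdot]_m$ for the $m$th Taylor coefficient. For $C_2$ large, Cauchy's estimate gives

$$\big|[\Phi_e]_m-[\Phi^\circ]_m\big|\le2\sqrt\eta\,\mathrm e^{CK}(2/r)^{2K}\le\rho^{2K}\qquad(m<2K). \tag{5}$$

### B.3 Conclusion

Let $K\le m<2K$. A source with coefficient $x$ contributes $\pm w_mx^m$ to $[\Phi_e]_m$. By (2) and (3), the sources that are not heavy contribute at most $2S\omega^m\rho^{m-2}=2N(\omega\rho)^m$ in total.

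Keep only the heavy entries of $a$ and $a^0$, and round them toward zero to multiples of $1/\lceil\rho^{-2K}\rceil$. Call the results $\tilde a$ and $\tilde a^0$, and note that $\|\tilde a\|_\infty=1$. The rounding changes the sum by at most $2Nm\omega^m\rho^{2K}$. Together with (5), this gives

$$\Big|\sum_jw_m(F_j^e)\,\tilde a_j^m-\sum_jw_m(F_j^0)\,(\tilde a^0_j)^m-[\Phi^\circ]_m\Big|\le5mN(\omega\rho)^m \tag{6}$$

for all $e\ne0$ and $K\le m<2K$.

There are at most $\exp(Cs(\log2d+K))$ choices of the reference environment and of $(\Phi^\circ,\tilde a,\tilde a^0)$. Fix one, and choose $j$ with $|\tilde a_j|=1$. Condition on all noise laws except the $F_j^e$ with $e\ne0$. Reveal the cumulants of these laws in increasing order. By Assumption 2, each inequality in (6) has conditional probability at most

$$10mN(\omega\rho\Lambda)^m/\tau=10mN\mathrm e^{-3m}/\tau\le\mathrm e^{-K}.$$

There are $(E-1)K$ inequalities. For $C_3$ large, the union bound gives a total probability of at most

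$$\exp\big(Cs(\log2d+K)-(E-1)K^2\big)\le\exp(-K^2/2)\le\delta.\qquad∎$$

### B.4 Supporting Lemmas

**Lemma 2.** *Suppose $d_K(T,T')\le\eta$, and that $\mathbb E\,\mathrm e^{\pm4rT}$ and $\mathbb E\,\mathrm e^{\pm4rT'}$ are at most $\mathrm e^B$. Then $|\mathbb E\,\mathrm e^{zT}-\mathbb E\,\mathrm e^{zT'}|\le2\sqrt\eta\,\mathrm e^{B/2}$ for $|z|\le r$.*

*Proof.* The distribution functions satisfy

$$|F_T(x)-F_{T'}(x)|\le\min(\eta,\mathrm e^{B-4r|x|})\le\sqrt\eta\,\mathrm e^{B/2-2r|x|}.$$

The difference to be bounded equals $-z\int\mathrm e^{zx}(F_T-F_{T'})(x)\,dx$. ∎

The next two facts are classical.

**Lemma 3.** *Let $G$ be analytic near the disc $|z|\le r$, with $G(0)=1$ and $|G|\le\mathrm e^B$ on it.*

*(i) If $u$ is analytic near the disc and $|Gu|\le\epsilon$ on it, then $|u|\le\epsilon\,\mathrm e^{2B}$ on $|z|\le r/2$.*

*(ii) $G$ has at most $2B$ zeros in $|z|\le r/2$. If $|\zeta|\le r/4$ is at distance at least $\epsilon r$ from all of them, with $\epsilon\le1$, then $|G(\zeta)|\ge(\epsilon/3)^{2B}$.*

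*Proof.* (i) On the circle $|z|=r$, the function $B-\log|G|$ is nonnegative and has mean at most $B$. The Poisson kernel at a point of modulus at most $r/2$ is at most $3$. So the Poisson average of $\log|G|$ at that point is at least $-2B$. The claim follows because $\log|u|$ is subharmonic.

(ii) The count follows from Jensen's formula. On $|z|<r/2$, write $G$ as a Blaschke product times a function $g$ without zeros. Then $|g|\le\mathrm e^B$ and $|g(0)|\ge1$, so Harnack's inequality gives $|g(\zeta)|\ge\mathrm e^{-2B}$. Each Blaschke factor has modulus at least $\epsilon r/(3r/4)\ge\epsilon$ at $\zeta$. ∎

## C PROOF OF THEOREM 2

If the residual laws are close, the zeros of their moment generating functions nearly coincide. We show that this forces an unlikely relation among the scales.

### C.1 Matching the Zeros

Normalize as in (3), so that $\|a\|_\infty=1$ and $\|a\|_2^2+\|h\|_2^2\le S$. Let $M_j$ be the moment generating function of $V_j$, and fix a zero $z_j$ with $|z_j|\le\Lambda$. As in Section B.1, all zeros of $M_j$ have modulus at least $1/\omega$. Put

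$$\theta=4\Lambda\omega,\quad E_0=\lceil2\theta^2\rceil+1,\quad i_0=\lfloor\log_2S\rfloor+1,\quad R=\Lambda\theta^{i_0},\quad N=S\theta^{2i_0}.$$

Both $R$ and $N$ are at most $Cs^C$. We use only the first $E_0$ environments.

The sets $J_i=\{j:|a_j|\ge\theta^{-i}\}$ satisfy $1\le|J_i|\le S\theta^{2i}$. Since $2^{i_0}>S$, there is $0\le i<i_0$ with

$$|J_{i+1}|\le2\theta^2|J_i|. \tag{7}$$

The residual in environment $e$ has moment generating function $G\,\Pi_e$, where $G$ comes from $h\cdot H$ and $\Pi_e(z)=\prod_jM_j(\sigma_j^ea_jz)$. These functions are bounded by $\mathrm e^B$ on $|z|\le32R$, with $B=CSR^2$. If $\Delta(\beta)\le\eta$, Lemmas 2 and 3(i) give

$$|\Pi_e-\Pi_1|\le\sqrt\eta\,\mathrm e^{CB}\qquad\text{on }|z|\le4R.$$

Let $\epsilon\le1/(4\omega)$, and take $\eta=(\epsilon/12R)^{C'B}$ with $C'$ large. For $j\in J_i$ and $2\le e\le E_0$, the point $\zeta=z_j/(\sigma_j^ea_j)$ is a zero of $\Pi_e$, and $1/(2\omega)\le|\zeta|\le\Lambda\theta^i$. Thus $|\Pi_1(\zeta)|<(\epsilon/12R)^{2B}$. By Lemma 3(ii) with $r=4R$, the function $\Pi_1$ has a zero $\zeta'$ within distance $\epsilon$ of $\zeta$.

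Write $\zeta'=z'/(\sigma^1_{j'}a_{j'})$ with $M_{j'}(z')=0$. Since $|\zeta'|\le2\Lambda\theta^i$, we have $|z'|\le4R$ and $j'\in J_{i+1}$. Comparing $\log|\zeta|$ with $\log|\zeta'|$ gives

$$\Big|\log|a_j|-\log|a_{j'}|+\log\sigma_j^e-\log\sigma_{j'}^1-\log|z_j/z'|\Big|\le4\omega\epsilon. \tag{8}$$

### C.2 Conclusion

For each pair $(j,e)$, draw an edge from $j$ to $j'$. By (7), the resulting multigraph on $J_{i+1}$ has at least as many edges as vertices. It therefore contains an undirected cycle of length at most $N$, possibly a loop or a double edge.

Sum (8) around this cycle, with signs given by the directions of the edges. All terms $\log|a_j|$ cancel. What remains is a signed sum of log-scales plus a constant, and its absolute value is at most $4\omega N\epsilon$.

Distinct edges have distinct pairs $(j,e)$ with $e\ge2$. So each variable $\log\sigma_j^e$ attached to an edge occurs exactly once in the sum. For a fixed sequence of labels $(j,e,j',z')$ and signs, the event has probability at most $CN\epsilon$.

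By Lemma 3(ii), each $M_{j'}$ has at most $CR^2$ zeros in $|z|\le4R$. There are thus at most $N(Cp^2R^2)^N$ sequences. The union bound is at most $\delta$ for a choice of $\epsilon$ with $\log(1/\epsilon)\le Cs^C\log(p/\delta)$. Then $\log(1/\eta)\le Cs^C\log(p/\delta)$ as well. ∎

## D PROOF OF THEOREM 3

We find a combination of about $s$ noise variables whose first $K\asymp s/E$ cumulants do not depend on the environment. We then use it to cancel the coefficient of $X_k$.

### D.1 First Steps

We encode the cumulants as curves $v_j:[0,1]\to\mathbb R^D$ with a symmetry of prime order $q$. In case (b), take $q=2$, acting by a change of sign, and put

$$v_j(x)=\big(x^m(w_m(F_j^e)-w_m(F_j^1))\big)_{2\le e\le E,\ m\le K}.$$

In case (a), take a prime $q\in[E,2E]$ and add $q-E$ independent auxiliary environments. Put

$$v_j(x)=\Big(x^m\Big(w_m(F_j^e)-\frac1q\sum_{e'=1}^qw_m(F_j^{e'})\Big)\Big)_{e\le q,\ m\le K}.$$

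This curve lies in the space of arrays that sum to zero over $e$. The cyclic group $\mathbb Z_q$ acts on that space by shifting $e$.

In both cases, $D\le2KE$, the action is free outside the origin, and the curves are i.i.d. with a $\mathbb Z_q$-invariant law. If $\sum_jv_j(a_j)=0$, then the first $K$ cumulants of $a\cdot U^e$ do not depend on $e$.

Set

$$\epsilon=\frac\delta2,\quad M=\lceil20q\log(2/\delta)\rceil,\quad d=\lfloor c_0s\rfloor,\quad\ell=\frac{\epsilon d}{8q},\quad K=\Big\lfloor\frac{c_1\ell}E\Big\rfloor,$$

with $c_0$ and $c_1$ small. Then $d\ge16qD/\epsilon$, and $K\ge2$ because $s\ge CE$.

### D.2 A Nearly Invariant Regression

Let $y$ be the $k$th column of $A^{-1}$. Since $\|y\|_2\ge1/\Lambda$ and $\|y\|_1\le\Lambda$, some index $j_0$ has $|y_{j_0}|\ge\Lambda^{-3}$. At least $p/2-1$ other indices have $|y_j|\le2\Lambda/p$. Because $s\le p$ and $c_0$ is small, we can choose among them $M$ disjoint blocks of size $d-1$.

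By Lemma 5, with probability at least $1-\delta$ there is $a\in[0,1]^p$ such that:

- $a$ is supported on $j_0$ and one block;
- $a_{j_0}=1$, and at least $\ell$ entries equal $1$;
- $\sum_jv_j(a_j)=0$.

For this vector, $|y\cdot a|\ge\Lambda^{-3}-2\Lambda d/p\ge\Lambda^{-3}/2$. Define

$$\lambda=\frac{\beta_k^*}{y\cdot a},\qquad\beta=\beta^*-\lambda A^{-\top}a.$$

Then $\beta_k=0$ and $\|\beta-\beta^*\|_2\le2\Lambda^4|\beta_k^*|\sqrt d\le1$, so $\beta\in\mathcal B_{-k}$. Its residual is $\lambda\,a\cdot U^e+h\cdot H$, where $h$ does not depend on $e$.

Choose $c_1$ so that the ratio $CK/\ell$ in Lemma 6 is at most $1/E$. That lemma gives

$$d_{TV}(\nu_e(\beta),\nu_1(\beta))\le d_{TV}(a\cdot U^e,a\cdot U^1)\le Cd\big(E^{-K/4}+\mathrm e^{-c\ell}\big)\le\kappa.$$

For Gaussian noise, two matching cumulants make the laws equal.

### D.3 Conclusion

Couple the residual $Y^e-\beta\cdot X^e$ with a variable $Z^e\sim\nu_1(\beta)$ so that they differ with probability at most $\kappa$. The laws of $(X^e,\beta\cdot X^e+Z^e)$ satisfy $\tilde H_{0,k}$. A sample from these laws can be coupled to equal the real sample except with probability $nE\kappa$. This bounds the power.

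Finally, $\mathbb E(a\cdot U^e)^4\le Cd^4$. A maximal coupling and Cauchy–Schwarz give

$$W_2^2(\nu_e(\beta),\nu_1(\beta))\le C\lambda^2d^2\sqrt\kappa\le Cs\sqrt\kappa.$$

Taking $\nu=\nu_1(\beta)$ in the definition of $\Gamma_k$ completes the proof. ∎

### D.4 Supporting Lemmas

Let $q$ be prime, and let $\mathbb Z_q$ act orthogonally on $\mathbb R^D$, freely outside the origin. We use two published results.

- **Dold (1983).** Every continuous equivariant map from the $(D+1)$-fold join $\mathbb Z_q^{*(D+1)}$ to $\mathbb R^D$ has a zero. For $q=2$, this is the Borsuk–Ulam theorem.
- **Karpovsky and Milman (1978).** If $\mathcal A\subseteq\mathbb Z_q^u$ has more than $\sum_{i<t}\binom ui(q-1)^{u-i}$ elements, then its projection onto some $t$ coordinates is all of $\mathbb Z_q^t$.

A *curve* is a continuous map $v:[0,1]\to\mathbb R^D$ with $v(0)=0$.

**Lemma 4 (A nonlinear Wendel theorem).** *Let $v_1,\dots,v_u$ be independent random curves with $\mathbb Z_q$-invariant laws, where $u\ge4qD$. With probability at least $1-\exp(-u/8q)$, there is $a\in[0,1]^u$ with $\sum_jv_j(a_j)=0$ and at least $u/(4q)$ entries equal to $1$.*

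*Proof.* By invariance, we may fix the curves and replace $v_j$ by $g_jv_j$, with $(g_j)$ uniform in $\mathbb Z_q^u$. Let $\mathcal A$ be the set of $(g_j)$ for which no suitable $a$ exists. Put $t=\lceil u/2q\rceil$, and suppose that $\mathcal A$ projects onto all of $\mathbb Z_q^t$, say in the first $t$ coordinates.

As in Alon (1987), a point of the join describes a division of $[0,t]$ into $D+1$ consecutive intervals, each labelled by an element of $\mathbb Z_q$. Let $\mu_j(g)$ be the length of the part of $[j-1,j]$ with label $g$. The map

$$\sum_{j\le t}\ \sum_{g\in\mathbb Z_q}g\,v_j\big((2\mu_j(g)-1)_+\big)$$

is continuous and equivariant, so it has a zero.

At this zero, let $g_j$ maximize $\mu_j$, and put $a_j=(2\mu_j(g_j)-1)_+$. At most one label can have length above $1/2$, so $\sum_{j\le t}g_jv_j(a_j)=0$. At most $D$ of the unit intervals are cut. Hence at least $t-D\ge u/(4q)$ of the $a_j$ equal $1$.

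Extend $(g_j)_{j\le t}$ to an element of $\mathcal A$, and extend $a$ by zeros. This contradicts the definition of $\mathcal A$. By the Karpovsky–Milman theorem and Chernoff's bound,

$$q^{-u}|\mathcal A|\le\mathbb P\big(\mathrm{Bin}(u,1/q)<u/2q\big)\le\exp(-u/8q).\qquad∎$$

We need a solution that involves a prescribed index. Fix $\epsilon\in(0,1)$ and $d\ge16qD/\epsilon$, and put $\ell=\epsilon d/(8q)$. Say that $i$ is *covered* in an index set $J\ni i$ if some $a\in[0,1]^J$ has $\sum_{j\in J}v_j(a_j)=0$, $a_i=1$, and at least $\ell$ entries equal to $1$.

**Lemma 5.** *Let the curves be i.i.d. with a $\mathbb Z_q$-invariant law. Let $J_1,\dots,J_M$ be disjoint sets of size $d-1$ that do not contain $j_0$. With probability at least $1-\epsilon-\exp(-M/20q)$, the index $j_0$ is covered in one of the sets $J_l\cup\{j_0\}$.*

*Proof.* Let $f(v)$ be the probability that a given index is covered in a set of size $d$, conditionally on its curve being $v$. Applying one group element to all curves preserves coverage, so $f$ is invariant. Call $v$ *poor* if $f(v)<1/(20q)$, and let $\pi$ be the probability that a curve is poor.

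Suppose $\pi\ge\epsilon$. Among $d$ curves, let $u$ be the number of poor ones. Given which curves are poor, these curves are independent and have invariant laws. If $u\ge\epsilon d/2\ge8qD$, Lemma 4 shows that at least $u/(4q)\ge\ell$ of them are covered, with probability at least $1/2$. The expected number of indices that are both poor and covered is therefore at least

$$\frac{\mathbb E\big[u\,\mathbf 1\{u\ge\epsilon d/2\}\big]}{8q}\ge\frac{\pi d-\epsilon d/2}{8q}\ge\frac{\pi d}{16q}.$$

By the definition of a poor curve, the same expectation is at most $\pi d/(20q)$. This contradiction shows that $\pi<\epsilon$.

Given a curve $v_{j_0}$ that is not poor, the $M$ blocks succeed independently, each with probability at least $1/(20q)$. ∎

**Lemma 6.** *Let $a\in[0,1]^d$ have at least $\ell\ge2$ entries equal to $1$. Let $U$ and $U'$ each have independent coordinates that satisfy the density and moment bounds of Assumption 1. If $a\cdot U$ and $a\cdot U'$ have the same first $K$ cumulants, then*

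$$d_{TV}(a\cdot U,a\cdot U')\le Cd\big((CK/\ell)^{K/4}+\mathrm e^{-c\ell}\big).$$

*Proof.* Let $\varphi_j$ be the characteristic function of one coordinate, and let $W$ be the difference of two independent copies of that coordinate. Then $W$ has density at most $\Lambda$, and $\mathbb P(|W|\le8\Lambda)\ge3/4$.

For small $c$, the set of $|x|\le8\Lambda$ for which $tx$ is within $c\min(|t|,1)$ of $2\pi\mathbb Z$ has length at most $1/(4\Lambda)$. Hence

$$1-|\varphi_j(t)|^2=\mathbb E(1-\cos tW)\ge c\min(t^2,1).$$

Let $\varphi$ and $\tilde\varphi$ be the characteristic functions of the two sums. For $|t|\le1/(2\omega)$, their logarithms differ by at most $2d(\omega|t|)^K$, by (2). Both have modulus at most $\exp(-c\ell t^2)$. Therefore

$$|\varphi(t)-\tilde\varphi(t)|\le2d(\omega|t|)^K\exp(-c\ell t^2)\le2d(CK/\ell)^{K/2}.$$

For $|t|>1/(2\omega)$, set aside two factors with $a_j=1$. The other factors are together at most $\mathrm e^{-c(\ell-2)}$. The product of the two has integral at most $2\pi\Lambda$, by Cauchy–Schwarz and Plancherel's theorem.

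By Fourier inversion, the densities of the two sums differ everywhere by at most

$$\chi=Cd(CK/\ell)^{K/2}+C\mathrm e^{-c\ell}.$$

Both sums have first absolute moment at most $\Lambda d$. So $d_{TV}\le R\chi+\Lambda d/R$ for every $R>0$. Optimizing over $R$ proves the lemma. ∎

## E PROOFS OF PROPOSITION 1 AND COROLLARY 1

### E.1 Proof of Proposition 1

We use a resampling argument of the kind in Barber (2020). Constants may depend on $E$, and we may assume that $p$ is large. Draw $N=\lceil p^{1/3}\rceil$ observations $(x_i^e,y_i^e)$ from each environment, and let $Q^e$ be their empirical law. We show that $(Q^e)$ usually satisfies $\tilde H_{0,k}$.

Let $\beta^\circ$ be $\beta^*$ with its $k$th entry set to zero, and let $r_i^e$ be its residuals. It suffices to find $u$ with $u_k=0$, $\|u\|_2\le1$ and

$$u\cdot(x_i^e-x_i^1)=r_i^e-r_i^1\qquad(i\le N,\ 2\le e\le E). \tag{9}$$

After averaging over the noise laws, the coordinates of $U^e-U^1$ are independent and centered. So the right side of (9) has expected squared norm at most $CN$.

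Consider one row of the system, with its $k$th entry deleted. Condition on everything except the noise vector $U$ of observation $(i,e)$, and let $\bar U$ be $U$ minus its mean. The distance from this row to the span of the others is $\|PA\bar U+w\|_2$. Here $w$ is fixed, and $P$ is an orthogonal projection of rank at least $p-EN\ge p/2$.

The density bound keeps the noise variances bounded below. The squared distance therefore has mean at least $cp+\|w\|_2^2$ and variance at most $C(p+\|w\|_2^2)$. By Chebyshev's inequality, all squared distances exceed $cp/2$ except with probability $CN/p$.

The diagonal entries of the inverse Gram matrix are the reciprocals of these squared distances. Its norm is thus at most $CN/p$. By Markov's inequality, the minimum-norm solution of (9) has norm at most $1$ except with probability $CN^2/p$.

Now draw $n$ observations from each $Q^e$. A valid test rejects with probability at most $\alpha+CN^2/p$. Except with probability $En^2/N$, no index is drawn twice, and the resampled data then have the law of the real data. The power is at most $\alpha+CN^2/p+En^2/N$. ∎

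### E.2 Proof of Corollary 1

Put $s=b^{-2}\le p$, and apply the earlier results with $\delta=0.05$.

For part 1, we have $s/E\le K_0\le C(s+\log p)$. Theorem 1(b) and Lemma 1 give $\log n^*\le C(s+\log p)$. Proposition 1 gives $n^*\ge cp^{1/6}$. Theorem 3 gives $\log n^*\ge cs$ once $s$ exceeds a constant. These two bounds together prove the reverse inequality.

For part 2, we have $K_0\asymp s/E$. Theorem 1(b) and Lemma 1 give $\log n^*\le Cs(\log E)/E$. Theorem 3 gives

$$\log n^*\ge cs(\log E)/E-\log(CEs).$$

The last term is absorbed because $E\le s\le p$ and $s\ge CE\log p$. The same theorem gives the upper bound on $\Gamma_k$.

For the lower bound on $\Gamma_k$, let $\beta\in\mathcal B_{-k}$. By Section B.1, some noise variable enters its residual with a coefficient of absolute value at least $1/(\Lambda\sqrt s)$. The residual therefore has density at most $m_0=\Lambda^2\sqrt s$. For such laws, $W_2\ge W_1\ge d_K^2/(2m_0)$. By the triangle inequality, the Wasserstein variance is at least $W_2^2(\nu_e,\nu_{e'})/(2E)$ for any pair of environments. Hence

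$$\Gamma_k\ge\frac{\inf_{\mathcal B_{-k}}\Delta^4}{8E\Lambda^4s},$$

and Theorem 1(b) completes the proof. ∎
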